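# What a Dual Sketch Can Learn: Minimax Rates for Generic Lipschitz Losses via Leverage Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

A kernel machine can be sketched in its primal or in its dual variables. Primal sketches have guarantees for every convex Lipschitz loss. Dual sketches replace the $n$ inputs by $s$ linear mixtures, and are well understood only for least squares. We determine what any algorithm can learn from these mixtures and all the labels. For every sketch with random column signs and leverage scores $\pi_i\le\log^{-6}n$, the minimax excess risk is of order $1/r$, where $r$ solves $\sum_i\pi_i^r=1$. For a $p$-sparsified sketch with $s'\ge s\log^9 n$ non-null columns, this gives the rate $1-\log s/\log s'$. In particular, a Gaussian sketch of size $n^{0.99}$ leaves a constant excess risk. No sketch chosen without seeing the inputs improves on sub-sampling by more than logarithmic factors. Finally, Gaussian sketches have a phase transition at $s=n^{1-1/j}$ for polynomial losses of each degree $j\ge2$.

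## 1 Introduction

Kernel methods handle many learning tasks within one convex framework, at the price of an $n\times n$ Gram matrix $K$. Sketching lowers this price by confining a coefficient vector to the row space of a matrix $S\in\mathbb R^{s\times n}$. For the primal coefficients, the approach is well understood. Yang et al. (2017) proved minimax rates for ridge regression. El Ahmad et al. (2023) obtained excess risk bounds for generic Lipschitz losses, and analyzed the $p$-sparsified sketches, which range from sub-sampling to Gaussian matrices. Della Vecchia et al. (2024) studied Nyström sub-sampling for the same losses.

Support vector machines and quantile regression, however, are often solved in the dual. The sketched dual involves the inputs only through $s$ mixtures $\sum_iS_{ai}k(\cdot,x_i)$, and needs only the $s\times s$ matrix $SKS^\top$. For a linear kernel, these mixtures are the classical row sketch of the design matrix. For least squares, a Gaussian row sketch is worth about $s$ observations (Pilanci and Wainwright, 2016). El Ahmad et al. (2023, Remark 2 and Appendix F) ask how sketching and duality interact for other losses. They expect guarantees to be harder to obtain, and suggest analyzing a proximal method that treats $S^\top S$ as the identity.

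We answer this question for all algorithms at once. A sketch shows the $i$-th input at a signal-to-noise ratio of about its leverage score $\pi_i$. Its information on moments of order $t$ is then governed by $\sum_i\pi_i^t$, so only moments up to a certain order $r$ survive. Second moments suffice for least squares, whereas a Lipschitz loss can be at distance $1/r$ from the polynomials of degree $r$. We prove that this picture gives the correct minimax rate.

**Contributions.**

- We identify the limit of the dual program under a Gaussian sketch, for any bounded kernel. A support vector machine returns zero, and quantile regression returns a least squares fit at every quantile level.
- We prove upper and lower bounds for arbitrary sketch matrices. They match up to constants when the leverage scores are polylogarithmically small. The lower bound covers label-dependent sketches, and shows that sub-sampling is nearly optimal.
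- We deduce the minimax rate of $p$-sparsified sketches, and the exact threshold exponents for polynomial losses.

**Notation.** The letters $c,C,n_0$ denote positive universal constants whose values may change, and subscripts indicate a dependence. We write $\asymp$ for equality up to such constants. The Hellinger distance is $d_H(Q,Q')=\|\sqrt{dQ}-\sqrt{dQ'}\|_2$, and it dominates total variation. For a function $f$, we set $f^X=(f(x_i))_{i\le n}$. The pinball loss of level $\tau\in(0,1)$ is $q_\tau(y-z)$, where $q_\tau(u)=\max(\tau u,(\tau-1)u)$.

## 2 Sketching the Dual of Kernel Machines with Lipschitz Losses

We observe i.i.d. pairs $(x_i,y_i)_{i\le n}$ with law $P$. Let $\mathcal H$ be the reproducing kernel Hilbert space of a kernel $k$, let $\mathcal B$ be its unit ball, and let $\phi(x)=k(\cdot,x)$.

**Assumption 1.** The space $\mathcal H$ is separable, $\phi$ is measurable, and $k(x,x)\le1$.

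**Assumption 2.** The loss $\ell$ is measurable, and $z\mapsto\ell(z,y)$ is convex and $1$-Lipschitz for all $y$.

The risk is $R_P(f)=\mathbb E[\ell(f(X),Y)-\ell(0,Y)]$, and the excess risk is $R_P(f)-\min_{\mathcal B}R_P$.

### 2.1 The Sketched Dual Program

Let $\ell_i^\star$ be the convex conjugate of $\ell(\cdot,y_i)$. The program considered by El Ahmad et al. (2023) is

$$
\min_{\theta\in\mathbb R^s}\ \sum_{i=1}^n\ell_i^\star\big(-[S^\top\theta]_i\big)+\frac1{2\lambda_nn}\theta^\top SKS^\top\theta. \tag{1}
$$

Its predictor is $\tilde f=(\lambda_nn)^{-1}\sum_a\theta_a\psi_a$, where $\psi_a=\sum_iS_{ai}\phi(x_i)$. Under a dense sketch, this program forgets which loss it was given.

**Proposition 1.** *Let Assumption 1 hold, and let $S$ be Gaussian, with $s\to\infty$ and $s/n\to0$.*

*(i) For the hinge and logistic losses, $\tilde f=0$ with probability tending to one.*

*(ii) Consider the pinball loss, with $Y$ bounded and not almost surely a function of $X$. Fix $\lambda>0$ and take $\lambda_n=\lambda\gamma_n$, where*
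$$\gamma_n=\min(\tau,1-\tau)\sqrt{\frac{s}{2n\log(n/s)}}.$$
*Then $\tilde f$ converges in $\mathcal H$, in probability, to the minimizer of $\|Y-f(X)\|_{L^2(P)}+\frac\lambda2\|f\|^2$.*

The limit in (ii) is a ridge regression function, and does not depend on $\tau$. We next ask whether a better use of the same sketch can repair this.

### 2.2 Arbitrary Learners

**Definition 1 (Dual-sketch learner).** A dual-sketch learner is a measurable, possibly randomized, map from $(S,y_1,\dots,y_n,\psi_1,\dots,\psi_s)$ to some $\hat f\in\mathcal B$. For a random $S$ independent of the data, the minimax excess risk is

$$
\mathcal E(S)=\sup_{k,\ell}\ \inf_{\hat f}\ \sup_P\ \mathbb E\Big[R_P(\hat f)-\min_{\mathcal B}R_P\Big],
$$

where $k$ and $\ell$ satisfy Assumptions 1 and 2.

Such a learner knows $S$ and every label, and can compute $SKS^\top=(\langle\psi_a,\psi_{a'}\rangle)_{a,a'}$.

**Definition 2 (Moment order).** Let $\Pi$ be the orthogonal projector onto the row space of $S\ne0$. The leverage scores are $\pi_i=\Pi_{ii}$, and we set $\Lambda_t=\sum_i\pi_i^t$. If $\max_i\pi_i<1$, the *moment order* $r(S)$ is the unique $r\ge1$ such that $\Lambda_r=1$.

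For a fixed matrix $S_0$, write $S_0^\pm=S_0\operatorname{diag}(\varepsilon)$, where the $\varepsilon_i$ are independent Rademacher signs. These signs do not change the leverage scores. Gaussian, $p$-sparsified, randomized Hadamard and CountSketch matrices already contain them.

**Theorem 1.** *For every $S_0\neq0$ and every integer $j\ge1$,*
$$\mathcal E(S_0^\pm)\le\frac Cj+\frac{(Cj)^{2j}}{\sqrt{\Lambda_{j+1}}}.$$

*Proof sketch.* Applying $\Pi$ gives a noisy copy of each feature vector. The noise consists of the other data points, so its law is unknown and the copies are dependent. Weighted tensor moments of the copies still concentrate. A triangular system of cumulants shows that they determine the moments of the data in a stable way. We then approximate the loss by a polynomial. ∎

The lower bound already holds in dimension one.

**Theorem 2.** *Consider the kernel $k(x,x')=xx'$ on $[-1,1]$ and a pinball loss. Let $n\ge2$, $j\ge1$ and $N\ge0$ be integers. The sketch may depend on the labels and on independent randomness. Suppose that for every label vector, with probability at least $7/8$, some set $I$ of at most $N$ indices satisfies*
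$$\sum_{i\notin I}\big(C_0\,j^2\pi_i\log n\big)^{(j+1)/2}\le\frac18, \tag{2}$$
*where $C_0$ is a universal constant. Then every dual-sketch learner, even with values in all of $\mathcal H$, has expected excess risk at least $c_\tau/(j\sqrt{1+N})$ for some $P$.*

*Proof sketch.* We build two laws with the same first $j$ conditional moments and different optimal slopes. A small Gaussian perturbation of the inputs hides the difference at each point of small leverage. The remaining $N$ points are too few to reveal it. ∎

Theorem 2 applies to (1), and to any proximal scheme for (1) run from $S$, the labels and $SKS^\top$. On the same instance, a *primal* sketch with a single nonzero $\psi_a$ spans $\mathcal H$ and loses nothing.

**Corollary 1.** *In the setting of Theorem 2, let $n\ge n_0$. If at most $N$ leverage scores exceed $\log^{-6}n$, the worst-case excess risk is at least $c_\tau/(\sqrt{1+N}\log n)$. For every sketch with $s$ rows, it is at least $c_\tau/(\sqrt s\log^4n)$.*

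*Proof.* Take $j=\lceil\log n\rceil$, and let $I$ index the large scores. Each term of (2) is at most $n^{-2}$. Since $\sum_i\pi_i\le s$, one can always take $N\le s\log^6n$. ∎

Empirical risk minimization on $s$ sub-sampled points has excess risk $O(s^{-1/2})$, so sub-sampling is optimal up to logarithms. Moreover, a sketch can reach a polynomial rate only if it gives large leverage to polynomially many individual points. When no point has large leverage, our two bounds match. This is our main result.

**Theorem 3.** *Let $n\ge n_0$, and let $S_0\ne0$ satisfy $\max_i\pi_i\le\log^{-6}n$. Then*
$$\mathcal E(S_0^\pm)\asymp\frac1{r(S_0)}.$$

*Proof.* Write $r=r(S_0)$ and $\rho=\max_i\pi_i$. From $1=\Lambda_r\le n\rho^r$ we get $r\le\log n$.

For the lower bound, take $j=\lceil6r\rceil+5$ and $N=0$ in Theorem 2. For large $n$ we have $C_0j^2\log n\le\log^4n\le\rho^{-2/3}$. The sum in (2) is therefore at most $\Lambda_{(j+1)/6}\le\Lambda_{r+1}\le\rho\le1/8$.

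The upper bound is trivial if $r<3$. Otherwise take $j=\lfloor(r-1)/2\rfloor$ in Theorem 1. Then $\Lambda_{j+1}\ge\rho^{-(r-j-1)}\ge\rho^{-j}$. For large $n$, the second term is at most $(C^2j^2/\log^3n)^j\le2^{-j}$. ∎

The obstruction is not specific to quantiles. It also affects the Huber and $\epsilon$-insensitive losses.

**Corollary 2.** *Let $\ell(z,y)=h(y-z)$ with $y\in\mathbb R$, where $h$ is convex, $1$-Lipschitz and not affine. Let the matrices $S_n$ satisfy the condition of Theorem 3. The minimax excess risk of $S_n^\pm$ for this loss tends to zero for every kernel satisfying Assumption 1 if and only if $r(S_n)\to\infty$.*

## 3 $p$-Sparsified Sketches in the Dual

We now compute the moment order of the sketches of El Ahmad et al. (2023).

**Definition 3.** A $p$-sparsified sketch has independent entries $S_{ai}=B_{ai}R_{ai}/\sqrt{sp}$. The $B_{ai}$ are Bernoulli variables of parameter $p$. The $R_{ai}$ are independent of them, and are either all Rademacher or all standard Gaussian.

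Set $s'=\min(n,nsp)$. Up to a constant, this is the expected number of non-null columns, which determines the cost of the decomposition trick in that paper. It also determines the rate.

**Theorem 4.** *Let $n\ge n_0$, and let $S$ be $p$-sparsified with $s'\ge s\log^9n$. Then*
$$\mathcal E(S)\asymp1-\frac{\log s}{\log s'}.$$

*Proof sketch.* The leverage scores sum to $s$, are supported on at most $2s'$ indices, and exceed $s/s'$ by at most a logarithmic factor. Hence $r(S)\asymp\log s'/\log(s'/s)$. ∎

For Gaussian sketches the rate is $\log(n/s)/\log n$. At fixed $s$, the rate worsens as $p$ grows, until $p$ reaches $1/s$. Density thus plays opposite roles in the primal guarantees and in the dual.

We can also locate the size at which each moment becomes available. Let $\mathcal E_j(S)$ be the minimax excess risk over the losses that agree on $[-1,1]$ with a polynomial in $z$ of degree at most $j$. The coefficients may depend on $y$.

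**Theorem 5.** *Fix $j\ge2$ and $\alpha\in(0,1)$. Let $S$ be $p$-sparsified, with $s=\lceil n^\alpha\rceil$ and $p\ge1/s$.*

*(i) If $\alpha>1-1/j$, then $\mathcal E_j(S)\le C_j\sqrt{n^{j-1}/s^j}\to0$.*

*(ii) If $\alpha<1-1/j$, then $\liminf_n\mathcal E_j(S)>0$.*

*Proof sketch.* For (i), distinct rows give independent unbiased estimates of each $f(x_i)$, and we multiply them. For (ii), the two hypotheses become antipodal vertices of a hypercube indexed by the labels. Enflo's inequality then lets us add squared Hellinger distances along the edges. ∎

The square loss escapes the threshold for $j=2$ because its coefficient of $z^2$ does not depend on the label.

**Related works.** The closest lower bound is that of Pilanci and Wainwright (2016), which covers all estimators built from a sketched least squares problem. Wang et al. (2016) and Lacotte and Pilanci (2020) use duality to improve a sketched solution. Their methods evaluate predictors at individual inputs, so they fall outside Definition 1, as do nonlinear sketches of the features (Gribonval et al., 2020). Program (1) aggregates equality constraints, like the projected linear programs of Vu et al. (2018). Linear sketches for robust and logistic regression (Clarkson and Woodruff, 2015; Munteanu et al., 2021) contain sub-sampling levels, in line with Corollary 1. Andoni et al. (2013) bound the size of sketches for frequency moments of worst-case vectors.

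That random projections look Gaussian is classical (Diaconis and Freedman, 1984; Reeves, 2017), and estimation from sums over disjoint groups was studied by Meister (2007). We take the pairing of polynomial approximation with moment matching from Lepski et al. (1999) and Cai and Low (2011). The comparison of Gaussian mixtures and the moment-fitting estimator follow Wu and Yang (2020). Products of independent estimates appear in Ganguly (2015). The new step is to treat arbitrary overlapping mixtures, and to reduce their minimax risk to one function of the leverage scores.

## 4 Conclusion

A sketch that mixes the inputs well preserves only finitely many of their moments, and its leverage scores say how many. This determines the minimax rate of dual sketching for Lipschitz losses, and separates it sharply from primal sketching.

Three limits should be noted. The minimax rates are worst-case over kernels, although Proposition 1 holds for each bounded kernel. The learner of Theorem 1 is not claimed to be computationally efficient. For sketches with leverage scores above $\log^{-6}n$, Theorems 1 and 2 still hold but need not match.

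## A Technical Proofs

### A.1 Proof of Theorem 1

Let $\Pi$ be the projector of $S_0$, and let $\Lambda=\Lambda_{j+1}$. Null columns play no role, so we discard them. The remaining signs $\varepsilon_i$ can be read from $S_0^\pm$. Define

$$
w_{il}=\frac{\Pi_{il}}{\sqrt{\pi_i}},\qquad \omega_i=\pi_i^{j/2+1},\qquad W_i=\sum_lw_{il}\,\varepsilon_l\,\phi(x_l).
$$

Each row of $\Pi$ is a combination of the rows of $S_0$, so the learner can compute every $W_i$. We have

$$
\sum_lw_{il}^2=1,\qquad w_{ii}=\sqrt{\pi_i},\qquad \sum_i\frac{\omega_i^2}{\pi_i}=\sum_i\omega_i\pi_i^{j/2}=\Lambda. \tag{3}
$$

**The statistics.** By Jackson's theorem, $\ell(z,y)-\ell(0,y)$ is within $C/j$ of a polynomial $\sum_{t\le j}a_t(y)z^t$, uniformly on $[-1,1]$. The approximation is given by a linear integral operator, so the $a_t$ are measurable. The polynomial is uniformly bounded, and its Chebyshev expansion gives $|a_t|\le C^j$.

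Let $\mathcal C$ consist of the constant $1$ and the functions $(y,\varepsilon)\mapsto C^{-j}a_t(y)\varepsilon^t$, all bounded by $1$. For $\chi\in\mathcal C$ and $0\le t\le j$, set

$$
T_{\chi,t}=\sum_i\omega_i\,\chi_i\,W_i^{\otimes t}\in\mathcal H^{\otimes t},\qquad \chi_i=\chi(y_i,\varepsilon_i).
$$

Let $T$ collect these tensors in the Hilbert direct sum, and let $\mu(P)=\mathbb E\,T$.

**Lemma 1.** *We have $\mathbb E\|T-\mu(P)\|^2\le(Cj)^j\Lambda$.*

*Proof.* Let $V_i=(\|W_i\|+2)^j$ and $\Xi=\sum_i\omega_i^2V_i^2/\pi_i$. Resampling $(x_l,y_l,\varepsilon_l)$ changes $\chi_l$, and replaces each $W_i$ by $W_i+w_{il}D_l$, with $\|D_l\|\le2$. We split the change in $T_{\chi,t}$ into three parts.

1. The change of $\chi_l$ contributes a norm of at most $2\omega_lV_l$. Summed over $l$, the squares are at most $4\Xi$.

2. The terms linear in $D_l$ have norm at most $2t\|\sum_i\Pi_{il}F_i\|$, where $F_i=\omega_i\chi_iW_i^{\otimes(t-1)}/\sqrt{\pi_i}$. Since $\Pi$ is a contraction, the squares sum to at most $4t^2\sum_i\|F_i\|^2\le4j^2\Xi$.

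3. The terms of higher order in $D_l$ have norm at most $\sum_i\omega_iw_{il}^2V_i$. By Cauchy–Schwarz, its square is at most $(\sum_i\Pi_{il}^2)(\sum_i\omega_i^2w_{il}^2V_i^2/\pi_i)$. The first factor is $\pi_l\le1$, so the squares sum to at most $\Xi$.

The Efron–Stein inequality, applied in each coordinate of an orthonormal basis, bounds the variance of $T_{\chi,t}$ by $Cj^2\,\mathbb E\,\Xi$. Khintchine's inequality in Hilbert space gives $(\mathbb E\|W_i\|^{2j})^{1/(2j)}\le\sqrt{2j}$. Hence $\mathbb E\,\Xi\le(12j)^j\Lambda$ by (3). We conclude by summing over the $O(j^2)$ pairs $(\chi,t)$. ∎

**Lemma 2.** *If $\|\mu(P)-\mu(\hat P)\|\le\eta$, then $\sup_{\mathcal B}|R_P-R_{\hat P}|\le C/j+(Cj)^j\eta/\Lambda$.*

*Proof.* Fix $f\in\mathcal B$, and let $\zeta=\varepsilon f(X)$, which is symmetric and bounded by $1$. For complex $|u|\le1$,
$$|\mathbb Ee^{u\zeta}-1|\le\cosh|u|-1\le0.55|u|^2.$$
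The following functions are therefore analytic on the closed unit disc:

$$
g(u)=\log\mathbb Ee^{u\zeta},\qquad b(u)=\frac{\mathbb E[\chi(Y,\varepsilon)e^{u\zeta}]}{\mathbb Ee^{u\zeta}},\qquad G_i(u)=\sum_lg(w_{il}u).
$$

The function $g$ is even, with $|g(u)|\le|u|^2$. Also $|b|\le7$ and $|G_i|\le1$. Hats denote the same objects under $\hat P$, and $g_t,b_t$ denote Taylor coefficients. We use throughout that a function bounded by $M$ on the disc has Taylor coefficients bounded by $M$.

By independence of the data points,

$$
\sum_i\omega_i\,\mathbb E\big[\chi_ie^{u\langle W_i,f\rangle}\big]=\sum_i\omega_i\,b(\sqrt{\pi_i}\,u)\,e^{G_i(u)}. \tag{4}
$$

The $t$-th coefficient of (4) is $\langle\mathbb E\,T_{\chi,t},f^{\otimes t}\rangle/t!$. For $t\le j$, it changes by at most $\eta$ between $P$ and $\hat P$.

First take $\chi=1$, so that $b=1$. Write $e^{G_i}-e^{\hat G_i}=(G_i-\hat G_i)J_i$, where $J_i=\int_0^1e^{vG_i+(1-v)\hat G_i}dv$ satisfies $J_i(0)=1$ and $|J_i|\le e$. The $t$-th coefficient of $G_i-\hat G_i$ is $(g_t-\hat g_t)\sum_lw_{il}^t$. It vanishes for odd $t$ and for $t=0$. For even $t$, we have $\sum_lw_{il}^t\ge\pi_i^{t/2}>0$. Set

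$$
d_t=|g_t-\hat g_t|\sum_i\omega_i\sum_lw_{il}^t.
$$

Comparing coefficients in (4), and using this positivity, gives $d_t\le\eta+e\sum_{t'<t}d_{t'}$. Hence $\sum_{t\le j}d_t\le C^j\eta$. By (3), $|g_t-\hat g_t|\le C^j\eta/\Lambda$ for $t\le j$.

For general $\chi$, the difference between the two versions of (4) is

$$
\sum_i\omega_i\,(b-\hat b)(\sqrt{\pi_i}\,u)\,e^{G_i}+\sum_i\omega_i\,\hat b(\sqrt{\pi_i}\,u)\,J_i\,(G_i-\hat G_i).
$$

Up to order $j$, the coefficients of the second sum are at most $7e\sum_{t\le j}d_t$ in absolute value. The numbers $\tilde d_t=|b_t-\hat b_t|\sum_i\omega_i\pi_i^{t/2}$ thus satisfy $\tilde d_t\le C^j\eta+e\sum_{t'<t}\tilde d_{t'}$. As before, $|b_t-\hat b_t|\le C^j\eta/\Lambda$ for $t\le j$.

Finally, $\mathbb E[\chi e^{u\zeta}]=be^g$. The difference $be^g-\hat be^{\hat g}$ is a combination of $b-\hat b$ and $g-\hat g$ with bounded analytic factors. For $t\le j$, the moments $\mathbb E[\chi\zeta^t]$ under the two laws therefore differ by at most $t!\,C^j\eta/\Lambda$. Since $a_t(Y)f(X)^t=a_t(Y)\varepsilon^t\zeta^t$, summing over $t$ and adding the approximation errors proves the claim. ∎

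**The learner.** The vector $\mu(P)$ is a continuous function of the tensors $\mathbb E[\chi\,(\varepsilon\phi(X))^{\otimes t}]$, which lie in a separable space. Fix a sequence of laws whose tensors are dense among those of all laws. Let $\hat P$ be the first law in the sequence that minimizes $\|T-\mu(\cdot)\|$ to within $\sqrt\Lambda$. Output a minimizer of $R_{\hat P}$ on $\mathcal B$.

Then $\|\mu(\hat P)-\mu(P)\|\le2\|T-\mu(P)\|+\sqrt\Lambda$, and the excess risk is at most $2\sup_{\mathcal B}|R_P-R_{\hat P}|$. Lemmas 1 and 2 give the theorem. ∎

### A.2 Proof of Theorem 2

For the linear kernel, predictors have the form $x\mapsto wx$, and the learner observes $(S,y,Sx)$ with $x=(x_1,\dots,x_n)$.

All our lower bounds use Le Cam's two-point argument, in the following form. Suppose that the excess risk is nonnegative, is at least $\delta$ for all $w\ge w_0$ under one law, and is at least $\delta$ for all $w\le w_0$ under another. If the observations are within $1/2$ in total variation, then the expected excess risk is at least $\delta/4$ under one of the two laws.

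**Lemma 3.** *Fix $S$, and let $x=A+\sigma G$, where $A$ has independent coordinates and $G$ is an independent standard Gaussian vector. Suppose that $\pi_i\le\sigma^2$ and $|A_i|\le1/2$. Replace the law of $A_i$ by another law on $[-1/2,1/2]$ with the same first $j\ge1$ moments. Then the law of $Sx$ moves by at most $(\pi_i/\sigma^2)^{(j+1)/2}$ in Hellinger distance.*

*Proof.* Let $U$ have orthonormal rows spanning the row space of $S$, and let $u_i$ be its $i$-th column. The vectors $Sx$ and $Ux$ determine each other, $\|u_i\|^2=\pi_i$, and $UG$ is standard Gaussian. Moreover, $Ux$ is the sum of $A_iu_i+\sigma UG$ and an independent term whose law is unchanged. By data processing, it suffices to compare the scalars $tA_i+G_1$ and $tA_i'+G_1$, where $t=\sqrt{\pi_i}/\sigma\le1$.

Subtract the common mean from $A_i$ and $A_i'$. Both are then bounded by $1$, with variance at most $1/4$. The first scalar has density
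$$L(z)=\mathbb E\,e^{tA_iz-t^2A_i^2/2}=\sum_{l\ge0}\frac{t^l\,\mathbb EA_i^l}{l!}\,\mathrm{He}_l(z)$$
with respect to the standard Gaussian law, and $L\ge e^{-1/8}$ by Jensen's inequality. The same holds for the second scalar. By orthogonality of the Hermite polynomials,

$$
d_H^2\le\frac{e^{1/8}}4\sum_{l>j}\frac{t^{2l}\,(\mathbb EA_i^l-\mathbb EA_i'^l)^2}{l!}\le e^{1/8}(e-2)\,t^{2j+2}\le t^{2j+2}.\qquad∎
$$

**The two laws.** By Bernstein's theorem, $|x|$ is at uniform distance at least $c/j$ from the polynomials of degree $j$ on $[-1,1]$. By duality (Cai and Low, 2011, Lemma 1), there are symmetric laws $\nu_0,\nu_1$ on $[-1/2,1/2]$ with the same first $j$ moments and with
$$\Delta:=\int|x|\,d\nu_1-\int|x|\,d\nu_0\ge c/j.$$

Let $\sigma=\Delta/(8\sqrt{2\log(32n)})$, so that $\sigma^{-2}\le C_0j^2\log n$. Let $\bar G$ be an $\mathcal N(0,\sigma^2)$ variable clipped to $[-\Delta/8,\Delta/8]$. Let $e_0$ and $e_1$ be the values of $\mathbb E|A+\bar G|$ for $A\sim\nu_0$ and $A\sim\nu_1$, and set $\bar x=(e_0+e_1)/2$. Then $e_1-e_0\ge\Delta/2$ and $\Delta/2\le\bar x\le9/16$.

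Let $\vartheta=1/(12\sqrt{1+N})$. Under $P_\pm$, we set $X=A+\bar G$, where $\bar G$ is independent of $(A,Y)$, and:

- with probability $2\tau/(1+2\tau)$, we take $Y=0$ and $A\sim\frac{1\pm\vartheta}2\nu_1+\frac{1\mp\vartheta}2\nu_0$;
- otherwise, we take $Y=\bar x/2$ and $A=\bar x$.

In both cases $|X|\le1$.

**Separation.** In the first case $X$ is symmetric, so the mean loss is $\frac{|w|}2\big(\bar x\pm\vartheta(e_1-e_0)/2\big)$. In the second case $X\in[\bar x/2,3\bar x/2]$. The mean loss is then $\tau\bar x(1/2-w)$ for $w\le1/3$, and it is increasing for $w\ge1$.

It follows that both risks attain their minimum over $\mathbb R$ in $[0,1]$. On $[0,1/3]$ they are affine, with slopes $\pm\beta$, where

$$
\beta=\frac{\tau\vartheta(e_1-e_0)}{2(1+2\tau)}\ge\frac{\tau\vartheta\Delta}{12}.
$$

By convexity, the separation condition holds with $w_0=1/6$ and $\delta=\beta/6$.

**Total variation.** The pair $(y,S)$ has the same law under $P_+$ and $P_-$. We bound the total variation by four terms.

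1. Removing the clipping costs at most $1/16$ under each law, hence $1/8$ in all.
2. The event that no set $I$ satisfies (2) costs at most $1/8$. Outside this event, condition on $(y,S)$, so that the $A_i$ are independent.
3. Change the laws of the $A_i$ with $i\notin I$ and $y_i=0$, one at a time. By Lemma 3 and (2), this costs at most $1/8$.
4. Change the laws of the $A_i$ with $i\in I$. This costs at most the distance between $N$ Bernoulli variables of parameter $(1+\vartheta)/2$ and $N$ of parameter $(1-\vartheta)/2$. By Pinsker's inequality, this is at most $\vartheta\sqrt{2N}\le1/8$.

The total is at most $1/2$, and the two-point argument gives the bound $\beta/24$. ∎

### A.3 Proof of Corollary 2

Sufficiency follows from Theorem 3. Conversely, suppose that $r(S_n)\le\bar r$ along a subsequence, and fix an integer $j\ge3\bar r+2$.

There is a label $y_0$ such that $x\mapsto xh'(y_0-x/2)$, defined off a countable subset of $[-1/2,1/2]$, is not a polynomial of degree at most $j$. Otherwise, since this function tends to zero at zero, $h'$ would be a polynomial on every interval of length $1/2$. It would then be a bounded polynomial on $\mathbb R$, and $h$ would be affine.

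Some finitely supported signed measure therefore annihilates all polynomials of degree at most $j$, but not this function. Let $\nu_+$ and $\nu_-$ be its normalized positive and negative parts. They have the same first $j$ moments. With the label $y_0$, they give different risk derivatives at $w=1/2$.

A single point $(\pm1/2,\,u\pm1/4)$ with $h'(u)\ne0$ can give a derivative of either sign. Mix such a point into both laws, with a common weight chosen so that the two derivatives become opposite. They are then nonzero, and the separation condition holds with $w_0=1/2$ and some fixed $\delta>0$.

Add to the inputs Gaussian noise of standard deviation $\sigma=1/\log n$, clipped to $[-1/2,1/2]$. The risks on $\mathcal B$ change by at most $\sigma$, and clipping occurs with probability $o(1)$. By Lemma 3, the remaining total variation is at most

$$
\sum_i(\pi_i\log^2n)^{(j+1)/2}\le\Lambda_{(j+1)/3}\le\max_i\pi_i\to0.
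$$

The minimax excess risk is thus bounded away from zero along the subsequence. ∎

### A.4 Proof of Theorem 4

Let $m=s'/s=\min(n/s,np)$.

**Lemma 4.** *If $m\ge\log^9n$ and $n\ge n_0$, then with probability at least $1-C/n$, the sketch has rank $s$, has at most $2s'$ non-null columns, and satisfies $\max_i\pi_i\le C\log^2n/m$.*

*Proof.* Let $v_i$ be the columns of $\sqrt{sp}\,S$, and let $M=C(sp+\log n)\log n$. Binomial and Gaussian tail bounds give $\mathbb P(\|v_i\|^2>M)\le n^{-2}$, also conditionally on one given entry being nonzero.

By symmetry, $\mathbb E[v_iv_i^\top\mathbf 1\{\|v_i\|^2\le M\}]=p'I_s$ for some $p'$. By Cauchy–Schwarz, $p'\ge p(1-\sqrt3/n)\ge p/2$. We apply the matrix Chernoff bound (Tropp, 2012) to the truncated summands. It gives $\sum_iv_iv_i^\top\succeq(np/4)I_s$, except with probability $se^{-np/(16M)}$. This is at most $1/n$, because $M/(np)\le C\log^2n/m$.

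On these events, $\pi_i=v_i^\top(\sum_lv_lv_l^\top)^{-1}v_i\le4M/(np)$. Finally, the number of nonzero entries exceeds $2nsp$ with probability at most $e^{-nsp/3}$. ∎

On the event of Lemma 4, we have $\max_i\pi_i\le m^{-2/3}\le\log^{-6}n$ and $\sum_i\pi_i=s$. Together with Jensen's inequality, this gives $s(2m)^{1-t}\le\Lambda_t\le s\,m^{2(1-t)/3}$ for $t\ge1$. Hence

$$
1+\frac{\log s}{\log(2m)}\le r(S)\le\bar r:=1+\frac{3\log s}{2\log m}.
$$

Both sides are of order $\log s'/\log(s'/s)$.

For the lower bound, apply Theorem 2 with $j=\lceil6\bar r\rceil+5$, exactly as in the proof of Theorem 3.

For the upper bound, the learner draws signs $\varepsilon$ and sets $S_0=S\operatorname{diag}(\varepsilon)$. By symmetry of the entries, $S_0$ is independent of $\varepsilon$, and $S=S_0^\pm$. We apply Theorem 3 conditionally on $S_0$. The exceptional event adds $O(1/n)$, which is negligible. ∎

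### A.5 Proof of Theorem 5

**(i)** Condition on the data, and let $\xi_{ai}=sS_{ai}\psi_a$. These vectors are independent across rows $a$, with mean $\phi(x_i)$. Write $\bar\xi_{ai}=\xi_{ai}-\phi(x_i)$. Expanding the fourth moments gives

$$
\mathbb E\langle\bar\xi_{ai},\bar\xi_{ai'}\rangle=K_{ii'}\quad(i\ne i'),\qquad \mathbb E\|\bar\xi_{ai}\|^2\le n+3/p\le4n. \tag{5}
$$

On $[-1,1]$ we have $\ell(z,y)-\ell(0,y)=\sum_{t=1}^ja_t(y)z^t$, with $|a_t|\le C_j$. In the empirical risk, replace $f(x_i)^t$ by the average of $\prod_{a\in J}\langle\xi_{ai},f\rangle$ over all sets $J$ of $t$ rows. The error in the term of degree $t$ is $\sum_{v=1}^t\binom tv\langle Z_{t,v},f^{\otimes t}\rangle$, where

$$
Z_{t,v}=\binom sv^{-1}\sum_{|J|=v}\frac1n\sum_ia_t(y_i)\,\phi(x_i)^{\otimes(t-v)}\otimes\bigotimes_{a\in J}\bar\xi_{ai}.
$$

The terms for different sets $J$ are uncorrelated. By (5),

$$
\mathbb E\|Z_{t,v}\|^2\le C_j\binom sv^{-1}\Big(1+\frac{(4n)^v}n\Big)\le C_j\frac{n^{j-1}}{s^j}.
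$$

This controls the error uniformly on $\mathcal B$. By the standard Rademacher bound, the empirical risk is uniformly within $O(n^{-1/2})$ of $R_P$ in expectation, and $n^{-1}\le n^{j-1}/s^j$. Minimizing the estimated risk over $\mathcal B$ proves (i).

**(ii)** Fix laws $\nu_{+1},\nu_{-1}$ on $[0,1/2]$ with the same first $j-1$ moments and different $j$-th moments. Let $m_1>0$ and $m_2$ be the first two moments of their average. Under $P_\pm$, the label is uniform on $\{-1,1\}$, and $A\sim\nu_{\pm y}$ given $Y=y$. On $[-1,1]$, take

$$
\ell(z,y)=c_j\Big[j^2\Big(z-\frac{m_2}{2m_1}\Big)^2+yz^j\Big],
$$

and extend it by its tangents. For small enough $c_j$, this loss satisfies Assumption 2.

With input $A$, the quadratic term has zero mean derivative at $w=1/2$. The other term has opposite nonzero mean derivatives under $P_+$ and $P_-$. The separation condition therefore holds with a fixed $\delta>0$. Add noise with $\sigma=1/\log n$ as in Section A.3, and again ignore the clipping at a cost $o(1)$.

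Fix $S$ in the event of Lemma 4, where now $m=n/s$. For $y\in\{-1,1\}^n$, let $Q_y$ be the law of $Sx$ when $A_i\sim\nu_{y_i}$. Given the labels $y$, the two hypotheses produce $Q_y$ and $Q_{-y}$.

For any Hilbert-valued function $F$ and uniform $y$, Enflo's inequality (Enflo, 1969) states that

$$
\mathbb E\|F(y)-F(-y)\|^2\le\sum_i\mathbb E\|F(y)-F(y^{(i)})\|^2,
$$

where $y^{(i)}$ is $y$ with its $i$-th coordinate flipped. We apply it to $F(y)=\sqrt{dQ_y}$, and bound each edge by Lemma 3:

$$
\mathbb E\,d_H^2(Q_y,Q_{-y})\le\sum_i(\pi_i\log^2n)^j\le n\Big(\frac{Cs\log^4n}{n}\Big)^j.
$$

This tends to zero when $\alpha<1-1/j$, and the two-point argument concludes. ∎

### A.6 Proof of Proposition 1

Rescaling $S$ does not change $\tilde f$, so we take standard Gaussian entries.

**(i)** The objective of (1) is finite only if $y_i[S^\top\theta]_i\ge0$ for all $i$. By Wendel's theorem (Wendel, 1962), a nonzero such $\theta$ exists with probability $2^{1-n}\sum_{l<s}\binom{n-1}l$. This tends to zero.

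**(ii)** Program (1) is the Lagrange dual of minimizing $\sum_i\ell(z_i,y_i)+\frac{\lambda_nn}2\|f\|^2$ subject to $Sz=Sf^X$. Hence $\tilde f$ minimizes $\Psi_n(f)+\frac\lambda2\|f\|^2$, where

$$
\Psi_n(f)=\frac{L_S(y-f^X)}{\gamma_n},\qquad L_S(v)=\min\Big\{\frac1n\sum_iq_\tau(u_i):Su=Sv\Big\}.
$$

We show that $\Psi_n$ converges in probability to $\Psi(f)=\|Y-f(X)\|_{L^2(P)}$, uniformly on balls. This suffices, because $\frac\lambda2\|\tilde f\|^2\le\Psi_n(0)$ and the limiting objective is strongly convex.

*Pointwise convergence.* Fix $f$, and condition on $v=y-f^X$. Almost surely, $\|v\|_\infty=O(1)$ and $\|v\|^2/n\to\Psi(f)^2>0$. By symmetry, assume $\tau\le1/2$. Let $\beta=\sqrt{2\log(n/s)}$. For fixed $a>0$, define

$$
\mathcal U_a=\Big\{u:\sum_iq_\tau(u_i)\le a\tau\|v\|\sqrt s/\beta\Big\}.
$$

On $\mathcal U_a$ we have $\|u\|_1\le a\|v\|\sqrt s/\beta$. Therefore $\langle u,v\rangle=o(\|v\|^2)$ and $\|u-v\|^2=(1+o(1))(\|u\|^2+\|v\|^2)$, uniformly in $u$. The compact set $\mathcal U_a-v$ thus avoids zero, and generates a closed convex cone $D_a$. Moreover, $\Psi_n(f)\le a\|v\|/\sqrt n$ if and only if $D_a\cap\ker S\ne\{0\}$.

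For a standard Gaussian vector $G$, the statistical dimension of this cone is

$$
\delta_a=\mathbb E\Big(\sup_{u\in\mathcal U_a}\frac{\langle G,u-v\rangle}{\|u-v\|}\Big)_+^2.
$$

We have $\langle G,u\rangle\le\beta\|u\|_1+\|(|G|-\beta)_+\|\,\|u\|$. Also $\mathbb E\|(|G|-\beta)_+\|^2=o(s)$, and $\langle G,v\rangle/\|v\|$ is standard Gaussian. Hence $\delta_a\le(a^2+o(1))s$.

For the reverse bound, spread the mass $a\|v\|\sqrt s/\beta$ equally over the $s$ largest coordinates of $G$. These coordinates are at least $(1-o_P(1))\beta$, and the resulting $u$ has norm $o(\|v\|)$. We conclude that $\delta_a=(a^2+o(1))s$.

We now use the kinematic bound of Amelunxen et al. (2014, Theorem 7.1). For $t>0$, the probability that $D_a\cap\ker S\neq\{0\}$ is at most $4e^{-t^2/(8(\delta_a+t))}$ if $s\ge\delta_a+t$. It is at least one minus this quantity if $s\le\delta_a-t$. This probability therefore tends to $0$ for $a<1$, and to $1$ for $a>1$. Hence $\Psi_n(f)\to\Psi(f)$ in probability.

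*Uniformity.* With probability tending to one, the absolute convex hull of the columns of $S$ contains the Euclidean ball of radius $c\beta$ (Gluskin, 1989). On this event $L_S(v)\le\|Sv\|/(cn\beta)$ for all $v$. Since $L_S$ is sublinear,

$$
|\Psi_n(f)-\Psi_n(f')|^2\le\frac{C_\tau}{sn}\sum_a\langle\psi_a,f-f'\rangle^2.
$$

For any fixed orthogonal projector $Q$ on $\mathcal H$, we have $\frac1{sn}\mathbb E\sum_a\|Q\psi_a\|^2=\mathbb E\|Q\phi(X)\|^2$. Taking $Q$ to be the identity shows that $\Psi_n$ is $O_P(1)$-Lipschitz. Convergence is therefore uniform on finite-dimensional balls.

Now take $Q$ to project onto the complement of a large finite-dimensional subspace, so that $\mathbb E\|Q\phi(X)\|^2$ is arbitrarily small. On any ball, replacing $f$ by its projection onto that subspace then changes $\Psi$, and in probability $\Psi_n$, by an arbitrarily small amount. This proves uniform convergence on balls. ∎
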